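# Sharing One Orientation Across Scenarios in Chance-Constrained Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The directed cut formulation of the chance-constrained Steiner tree problem has a copy of the arc variables for every failure scenario, because a single shared copy can cut off feasible designs. We ask how much rarer the failures in the model must be made for one copy to retain every feasible design. We study this question for independent edge failures and risk tolerance at most $1/2$. Suppose that each edge fails with probability $p$. If the shared variables are continuous, it suffices to replace $p$ by $p^2/14$, whatever the size of the network, and this is best possible up to the constant. If they are binary, it suffices to replace $p$ by $(p/(160\ln(4n)))^6$ on $n$ nodes, or by $(p/150)^6$ when all nodes are terminals, and a reduction to order $p^3$ can be necessary. The guarantees extend to unequal failure probabilities, with a reduction factor governed by the smallest one. They yield statistical lower bounds from a formulation with $3|E|+N$ variables for $|E|$ edges and $N$ scenarios.

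**Keywords:** Stochastic network design, Steiner tree, Chance constraint, Graph orientation, Network reliability

## 1 Introduction

Orienting the edges away from a root is a standard way to strengthen formulations of undirected network design problems (Chopra and Rao [4]). When edges fail at random, the right orientation depends on which edges have failed. Song and Zhang [15] therefore give each scenario its own arc variables in their formulation of the chance-constrained Steiner tree problem, and handle the resulting large model by Benders decomposition. They remark that a single copy of these variables would be attractive, but that this restriction is invalid, as observed by Song and Luedtke [14].

In this paper, we measure how far it is from being valid. Let $G=(V,E)$ be an undirected graph with $n$ nodes, edge costs $c_e\ge0$, a terminal set $T\subseteq V$ with $|T|\ge 2$, and a root $r\in T$. Given $p\in(0,1)^E$, we write $\mathbb P_p$ for the law of a random set $F$ of failed edges that contains each edge $e$ independently with probability $p_e$. We let $p_{\min}=\min_e p_e$, and we treat $p$ as a number when all its entries are equal. The *risk* of a design $Q\subseteq E$ is

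$$u(Q,p)=\mathbb P_p\{T\text{ is not connected in }(V,Q\setminus F)\}.$$

For a risk tolerance $\epsilon$, the chance-constrained Steiner tree problem is

$$\mathrm{OPT}(p,\epsilon)=\min\Big\{\sum_{e\in Q}c_e \;\Big|\; Q\subseteq E,\ u(Q,p)\le\epsilon\Big\}.\tag{1}$$

For example, consider a triangle on three terminals $r,v,w$. It survives every single failure, so its risk is at most $3p^2$. If $\{r,v\}$ fails, the edge $\{v,w\}$ is needed in the direction $(w,v)$. If $\{r,w\}$ fails, it is needed in the direction $(v,w)$. A shared orientation must give up one of these scenarios, so its risk is at least $p$. To compensate, we must lower the failure probability in the model to order $p^2$.

We refer to replacing $p$ by $\rho p$, with $0<\rho\le 1$, as *thinning*. Our question is how much thinning compensates for sharing in an arbitrary network, where many edges fail simultaneously and the conflicts between directions interact. For designs of risk at most $1/2$, we show that the triangle is the worst case, up to a constant, when the shared variables are continuous: $\rho=p_{\min}/14$ always suffices. For binary variables, $\rho=p_{\min}^5/(160\ln(4n))^6$ suffices, with an orientation that does not depend on the terminal set.

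The closest earlier results on orientations concern a bounded number of failures. Adjiashvili et al. [1] show that a two-terminal design that tolerates a given number of failures among designated edges can be oriented without losing this property. The theorem of Nash-Williams [12] gives an orientation that retains half, rounded down, of the edge connectivity between any two nodes.

The latter theorem implies a first answer to our question. Suppose that the smallest cut of $Q$ separating $T$ has $\lambda\ge1$ edges. Some orientation then has $j=\max\{1,\lfloor\lambda/2\rfloor\}\ge\lambda/3$ arc-disjoint paths from $r$ to each terminal. At failure probability $p'=p^3/|Q|$, its risk is at most $(|Q|p')^j\le p^\lambda\le u(Q,p)$. We know of no better general bound in the literature. At this rate, however, the whole design sees less than one failure on average. Our bounds remove the dependence on the network size for continuous variables and make it polylogarithmic for binary variables.

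For random failures, Ball [2] shows that replacing every edge by two opposite arcs preserves reliability. McDiarmid [11] shows that a uniformly random orientation affects reachability in the same way as deleting each edge with probability $1/2$, a loss that thinning cannot offset when $p<1/2$. Our binary result builds on the nowhere-zero 6-flow theorem of Seymour [13], on the relation between flows and balanced cuts (Jaeger [8]; see also Chandrasekaran et al. [3]), and on the method of Easo et al. [5] for counting minimal cutsets in percolation. For $T=V$, cut counting is a classical tool in reliability (Karger [9]).

In Section 2, we introduce the shared formulation. In Section 3, we prove the two guarantees and derive bounds on the optimal value of (1). In Section 4, we give instances showing that the continuous guarantee is tight, that binary variables need more thinning, and that independence cannot be dropped.

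## 2 Problem formulations

### 2.1 Scenario-based directed Steiner cut formulation

Let $A$ contain the arcs $(i,j)$ and $(j,i)$ for each edge $\{i,j\}\in E$. We call $W\subseteq V\setminus\{r\}$ a *Steiner set* if $W\cap T\neq\emptyset$. For $F\subseteq E$, let $\delta^-_F(W)$ be the set of arcs entering $W$ whose underlying edges are not in $F$.

Given scenarios $F_1,\dots,F_N$, the formulation of Song and Zhang [15] has design variables $x_e$, scenario indicators $z_k$, and a vector $y^k$ of arc variables for each scenario. It requires $y^k_{ij}+y^k_{ji}\le x_{\{i,j\}}$, and it requires $y^k$ to place weight at least $z_k$ on $\delta^-_{F_k}(W)$ for every Steiner set $W$. There are up to $2N|E|$ arc variables. By Proposition 2 of [15], they may be taken to be binary or continuous.

### 2.2 Shared formulation

Identifying the vectors $y^k$ gives the *shared formulation*, which has $3|E|+N$ variables:

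$$
\begin{aligned}
\min\ \ &\sum_{e\in E}c_ex_e\\
\text{s.t.}\ \ &\sum_{a\in\delta^-_{F_k}(W)}y_a\ge z_k, &&\forall k,\ \forall\text{ Steiner set }W,\\
&y_{ij}+y_{ji}\le x_{\{i,j\}}, &&\forall\{i,j\}\in E,\\
&\sum_{k=1}^Nz_k\ge N-\lfloor\epsilon N\rfloor,\\
&x\in\{0,1\}^E,\quad y\in[0,1]^A,\quad z\in\{0,1\}^N.
\end{aligned}\tag{2}
$$

Its *binary version* also requires $y\in\{0,1\}^A$. We will see that the two versions are no longer equivalent.

**Definition 1.** *An orientation vector of a design $Q$ is a vector $y\in[0,1]^A$ with $y_{ij}+y_{ji}\le1$ for $\{i,j\}\in Q$, and with value zero on all other arcs. It serves a scenario $F$ if $\sum_{a\in\delta^-_F(W)}y_a\ge1$ for every Steiner set $W$. Its risk is*
$$\vec u(y,p)=\mathbb P_p\{y\text{ does not serve }F\}.$$

A binary vector serves $F$ exactly when every terminal can be reached from $r$ along selected arcs that have not failed. Both $u$ and $\vec u$ are nondecreasing in $p$, and $u(Q,p)\le\vec u(y,p)$ for every orientation vector $y$ of $Q$.

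Let $\mathrm{OPT}_c(p,\epsilon)$ be the minimum cost of a design that has an orientation vector of risk at most $\epsilon$. Let $\mathrm{OPT}_b(p,\epsilon)$ be the corresponding value for binary vectors. Infeasible problems have value $+\infty$. The two versions of (2) are the sample average approximations of these problems.

## 3 Strength of the shared formulation

### 3.1 Continuous arc variables

Fix a design $Q$, and let $\mathcal R$ be the family of subsets of $Q$ that connect $T$. For $R\in\mathcal R$, define the set of *critical edges*
$$B(R)=\{e\in R\mid R\setminus\{e\}\notin\mathcal R\}.$$
If $R'\subseteq R$ and both sets belong to $\mathcal R$, then $B(R)\subseteq B(R')$.

A critical edge is a bridge in the component of $r$ in $(V,R)$. All simple paths from $r$ in $R$ that use it therefore do so in the same direction. Let $y^R$ have value $1$ on this arc for each critical edge, value $1/2$ on both arcs of every other edge of $R$, and value $0$ elsewhere. We call $F$ *harmless* for $R$ if $R\setminus F\in\mathcal R$ and $B(R\setminus F)=B(R)$.

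**Lemma 1.** *If $F$ is harmless for $R$, then $y^R$ serves $F$.*

*Proof.* Let $W$ be a Steiner set and let $t\in W\cap T$. A simple $r$-$t$ path in $R\setminus F$ enters $W$ along some edge $e$. If $e\in B(R)$, the entering arc has value $1$. Otherwise it has value $1/2$, and $e\notin B(R\setminus F)$. In that case another simple $r$-$t$ path in $R\setminus F$ avoids $e$. It enters $W$ along a different arc, whose value is at least $1/2$. $\square$

It remains to find a set $R$ for which most thinned scenarios are harmless. We expose the failures in several rounds, a technique known in percolation as sprinkling (Grimmett [6]). If no such $R$ existed, critical edges would accumulate from round to round, and the design would fail too often.

**Theorem 1.** *Assume $u(Q,p)\le1/2$. For every positive integer $m$, the design $Q$ has an orientation vector $y\in\{0,\frac12,1\}^A$ with*
$$\vec u\Big(y,\frac{p}{2m}\Big)\le\frac{3\,u(Q,p)}{m\,p_{\min}}.\tag{3}$$
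*In particular, it has such a vector with $\vec u(y,\rho_cp)\le u(Q,p)/2$, where $\rho_c=p_{\min}/14$.*

*Proof.* Write $u=u(Q,p)$ and $\eta=p_{\min}/2$, and let
$$\pi=\min_{R\in\mathcal R}\ \mathbb P_{p/(2m)}\{F\text{ is not harmless for }R\}.$$
By Lemma 1, it suffices to bound $\pi$.

For $R\subseteq Q$, set $\Phi(R)=(1-\eta)^{|B(R)|}$ if $R\in\mathcal R$, and $\Phi(R)=0$ otherwise. Suppose that $R\in\mathcal R$. If $F$ is harmless for $R$, then $\Phi(R\setminus F)=\Phi(R)$. If it is not, then $F$ disconnects $T$ or creates a new critical edge, so $\Phi(R\setminus F)\le(1-\eta)\Phi(R)$. Hence
$$\mathbb E_{p/(2m)}\,\Phi(R\setminus F)\le(1-\pi\eta)\,\Phi(R).\tag{4}$$
This also holds for $R\notin\mathcal R$, where both sides vanish.

Draw $F_1,\dots,F_m$ from $\mathbb P_{p/(2m)}$ and $F_0$ from $\mathbb P_{p/2}$, all independently. Let $R_m=Q\setminus(F_1\cup\dots\cup F_m)$. Applying (4) repeatedly gives $\mathbb E\,\Phi(R_m)\le(1-\pi\eta)^m$.

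The set $R_m\setminus F_0$ connects $T$ only if $R_m\in\mathcal R$ and $F_0$ avoids $B(R_m)$. Given $R_m$, this has probability at most $\Phi(R_m)$. On the other hand, $F_0\cup\dots\cup F_m$ contains each edge $e$ independently with probability at most $p_e$. Therefore
$$1-u\le\mathbb P\{R_m\setminus F_0\in\mathcal R\}\le\mathbb E\,\Phi(R_m)\le e^{-m\pi\eta}.$$
Since $-\ln(1-u)\le 3u/2$ for $u\le1/2$, we obtain $\pi\le3u/(mp_{\min})$, which proves (3).

For the last statement, take $m=\lceil6/p_{\min}\rceil\le7/p_{\min}$. Then $\rho_c\le1/(2m)$, and the right-hand side of (3) is at most $u/2$. $\square$

### 3.2 Binary arc variables

With binary variables, an edge cannot be split between its two directions. Instead, we orient a subgraph so that a fixed fraction of every minimal cut points away from the root, and we take a union bound over these cuts. The main task is to compare that union bound with the risk of the design.

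We write $v\leftrightarrow S$ for the event that surviving edges connect node $v$ to some node of $S$. An event is *increasing* or *decreasing* if it is preserved by enlarging or shrinking $F$, respectively. We use three standard facts.

1. Events that are all increasing, or all decreasing, occur together with probability at least the product of their probabilities (Harris [7]).
2. If $\mathcal A$ is an increasing family of edge sets, then $F$ contains $j$ pairwise disjoint members of $\mathcal A$ with probability at most $\mathbb P_p(\mathcal A)^j$ (van den Berg and Kesten [16]).
3. If $\mathcal A$ is decreasing and $m$ is a positive integer, then
$$\mathbb P_{p/m}(\mathcal A)\ge\mathbb P_p(\mathcal A)^{1/m}.\tag{5}$$

To see (5), take $m$ independent samples from $\mathbb P_{p/m}$. Their union belongs to $\mathcal A$ with probability at least $\mathbb P_p(\mathcal A)$, and whenever it does, so does each sample.

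The next lemma and its proof are a version, with explicit constants, of the chaining argument of Easo et al. [5].

**Lemma 2.** *Let $H$ be a connected graph whose edges fail independently with probabilities at most $0.1$. Let $S$ be a node set containing $r$, and assume $\mathbb P\{v\leftrightarrow S\}\ge0.9$ for every node $v$. Then all nodes of $S$ are connected to $r$ with probability at least $15^{-(|S|-1)}$.*

*Proof.* Start with $Z_0=\{r\}$. Given $Z_{i-1}$, call a node $v$ *far* if $\mathbb P\{v\leftrightarrow Z_{i-1}\}\le0.5$. The nodes of $Z_{i-1}$ are not far. Since $H$ is connected, if a far node exists, then some far node $v_i$ is adjacent to a node that is not far. By Harris's inequality,
$$0.45\le\mathbb P\{v_i\leftrightarrow Z_{i-1}\}\le0.5.$$
Set $Z_i=Z_{i-1}\cup\{v_i\}$. Continue until no node is far, and let $\ell$ be the number of steps.

For each $i$, the event that $v_i$ is connected to $S$ but not to $Z_{i-1}$ has probability at least $0.4$. The nodes $v_i$ for which it occurs lie in distinct components, each meeting $S$ and avoiding $r$. There are at most $|S|-1$ such components. Taking expectations gives $\ell\le2.5(|S|-1)$.

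If $v_i\leftrightarrow Z_{i-1}$ for all $i$, and $s\leftrightarrow Z_\ell$ for all $s\in S\setminus\{r\}$, then all of $S$ is connected to $r$. By Harris's inequality, this happens with probability at least
$$0.45^{\ell}\cdot0.5^{|S|-1}\ge(0.45^{2.5}\cdot0.5)^{|S|-1}\ge15^{-(|S|-1)}.\qquad\square$$

For a subgraph $H=(X,R)$ with $T\subseteq X$, let $\mathcal W(H)$ be the family of Steiner sets $W\subseteq X$ such that both $H[W]$ and $H[X\setminus W]$ are connected. Let $\delta_H(W)$ be the set of edges of $H$ with exactly one end in $W$.

**Lemma 3.** *Let the edges of $H=(X,R)$ fail independently with probabilities $\theta_e\le0.1$, and assume that every node of $X$ is connected to $r$ in $H$ with probability at least $0.9$. Then*
$$\sum_{W\in\mathcal W(H)}\ \prod_{e\in\delta_H(W)}\frac{\theta_e}{15}\ \le\ \frac{u(R,\theta)}{1-u(R,\theta)}.\tag{6}$$

*Proof.* For $W\in\mathcal W(H)$, let $S_W$ consist of $r$ and the ends of the edges of $\delta_H(W)$ that lie outside $W$. Let $\mathcal E_W$ be the event that all of $\delta_H(W)$ fails and all of $S_W$ is connected to $r$ within $H[X\setminus W]$.

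A path to $r$ from a node outside $W$ meets $S_W$ before it can enter $W$. Thus Lemma 2 applies to $H[X\setminus W]$ and $S_W$. The two requirements of $\mathcal E_W$ involve disjoint sets of edges, and $|S_W|-1\le|\delta_H(W)|$. Hence
$$\mathbb P_\theta(\mathcal E_W)\ge\prod_{e\in\delta_H(W)}\frac{\theta_e}{15}.$$

Let $J$ be the number of events $\mathcal E_W$ that occur, and let $C$ be the set of nodes connected to $r$ by surviving edges. If $\mathcal E_W$ occurs, then $W$ is disjoint from $C$, and every edge of $\delta_H(W)$ joins $W$ to $C$. Since $H[W]$ is connected, $W$ is a component of $H[X\setminus C]$.

Distinct sets $W$ whose events occur therefore have edge-disjoint cuts. Each of these cuts has failed, and its failure alone disconnects $T$. The van den Berg–Kesten inequality gives $\mathbb P_\theta\{J\ge j\}\le u(R,\theta)^j$. Summing over $j\ge1$ bounds $\mathbb E J=\sum_W\mathbb P_\theta(\mathcal E_W)$ and proves (6). $\square$

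For an integer $\kappa\ge2$, a *nowhere-zero $\kappa$-flow* of a graph is an orientation together with a circulation that takes values in $\{1,\dots,\kappa-1\}$ on all arcs. Seymour [13] proves that every graph without bridges has a nowhere-zero 6-flow. The next proposition therefore always applies with $\kappa=6$.

**Proposition 1.** *Let $H=(X,R)$ be a subgraph in which every node is connected to $r$ with probability at least $\alpha>0$ under $\mathbb P_p$. Assume that $H$ with its bridges removed has a nowhere-zero $\kappa$-flow. Let $m\ge10\max\{1,\ln(1/\alpha)\}$ be an integer, and let $\rho=p_{\min}^{\kappa-1}/(15m)^\kappa$. Then $R$ has a binary orientation vector $y$ such that, for every terminal set $T$ with $r\in T\subseteq X$ and $u(R,p)\le2/3$,*
$$\vec u(y,\rho p)\le u(R,p)/5.$$

*Proof.* The graph $H$ is connected because $\alpha>0$. Orient its bridges away from $r$ and its other edges as in the flow, and let $y$ be the resulting vector.

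For $W\in\mathcal W(H)$, split $\delta_H(W)$ into the set $I_W$ of edges directed into $W$ and the set $O_W$ of edges directed out of $W$. We claim that
$$|O_W|\le(\kappa-1)|I_W|.\tag{7}$$
Both sides of the cut are connected, so the cut is a single bridge or contains no bridge. In the first case, $O_W$ is empty. In the second case, the flow leaving $W$ is at least $|O_W|$. It equals the flow entering $W$, which is at most $(\kappa-1)|I_W|$.

Suppose that $y$ does not serve $F$. Let $C$ be the set of nodes reachable from $r$ along surviving arcs, and let $W$ be a component of $H[X\setminus C]$ that contains a terminal. The graph $H[C]$ is connected, and every other component of $H[X\setminus C]$ is adjacent to it. Hence $W\in\mathcal W(H)$. Every arc entering $W$ starts in $C$, so $I_W\subseteq F$.

Let $\theta=p/m$, $b_e=\theta_e/15$, and $b_{\min}=p_{\min}/(15m)$. Then $\rho p_e=b_eb_{\min}^{\kappa-1}$. The union bound and (7) give
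$$\vec u(y,\rho p)\le\sum_{W\in\mathcal W(H)}b_{\min}^{(\kappa-1)|I_W|}\prod_{e\in I_W}b_e\le\sum_{W\in\mathcal W(H)}\ \prod_{e\in\delta_H(W)}b_e.$$

We have $\theta_e\le0.1$. By (5), every node is connected to $r$ under $\mathbb P_\theta$ with probability at least $\alpha^{1/m}\ge e^{-0.1}>0.9$. Lemma 3 and another application of (5) now yield
$$\vec u(y,\rho p)\le\frac1{1-u(R,\theta)}-1\le(1-u(R,p))^{-1/10}-1.$$
The function $s\mapsto(1-s)^{-1/10}-1$ is convex, vanishes at $0$, and is less than $2/15$ at $s=2/3$. It is therefore at most $s/5$ on $[0,2/3]$. $\square$

In a general design, a nonterminal node may be connected to the root with exponentially small probability. We remove such nodes before applying Proposition 1. This increases the risk by only a constant factor, however small the risk is.

**Theorem 2.** *Every design $Q$ has a binary orientation vector $y$, chosen independently of the terminal set, such that*
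$$\vec u(y,\rho_bp)\le\frac{u(Q,p)}2,\qquad\text{where }\ \rho_b=\frac{p_{\min}^5}{(160\ln(4n))^6},$$
*for every terminal set $T\ni r$ with $u(Q,p)\le1/2$.*

*Suppose in addition that every node incident to $Q$ is connected to $r$ with probability at least $1/2$, as is the case when $T=V$ and $u(Q,p)\le 1/2$. Then $\rho_b$ can be replaced by $p_{\min}^5/150^6$. It can be replaced by $p_{\min}^{\kappa-1}/150^\kappa$ if, moreover, $Q$ with its bridges removed has a nowhere-zero $\kappa$-flow.*

*Proof.* Start with $H=(V,Q)$. As long as some node $v$ is connected to $r$ in the current graph with probability at most $1/(4n)$, delete $v$. This procedure does not refer to $T$ and never deletes $r$.

Fix $T$, and let $u(H)$ be the probability that the surviving component of $r$ in $H$ does not contain $T$. In particular, $u(H)=1$ if a terminal has been deleted. Consider the deletion of a node $v$, and the following two increasing events:

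- the surviving component of $r$ in $H-v$ does not contain $T$;
- node $v$ is not connected to $r$ in $H$.

Under the second event, $r$ has the same surviving component in $H$ and in $H-v$. Harris's inequality therefore gives
$$u(H)\ge\Big(1-\frac1{4n}\Big)u(H-v).$$
There are fewer than $n$ deletions, and $(1-\frac1{4n})^n\ge\frac34$. The final graph $H=(X,R)$ thus satisfies $u(H)\le\frac43u(Q,p)\le\frac23$. In particular, $T\subseteq X$.

Apply Proposition 1 with $\alpha=1/(4n)$, $\kappa=6$, and $m=\lceil10\ln(4n)\rceil$. Since $15m\le160\ln(4n)$, the resulting vector satisfies
$$\vec u(y,\rho_bp)\le\frac{u(H)}5\le\frac4{15}u(Q,p).$$
For the remaining statements, apply Proposition 1 directly to the graph formed by $r$ and the edges of $Q$, with $\alpha=1/2$ and $m=10$. $\square$

### 3.3 Bounds on the optimal value

Without thinning, the shared problem is a restriction of (1). Theorems 1 and 2 turn it into a relaxation. The usual argument for statistical lower bounds (Luedtke and Ahmed [10]) then applies to formulation (2).

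**Corollary 1.** *Assume $0<\epsilon\le1/2$. Then*
$$\mathrm{OPT}_c(\rho_cp,\epsilon/2)\le\mathrm{OPT}(p,\epsilon)\le\mathrm{OPT}_c(p,\epsilon).$$
*If the $N$ scenarios are drawn independently from $\mathbb P_{\rho_cp}$, the optimal value of (2) is at most $\mathrm{OPT}(p,\epsilon)$ with probability at least $1-e^{-\epsilon N/6}$. Both statements hold for the binary version, with $\mathrm{OPT}_b$ and $\rho_b$.*

*Proof.* The upper bound follows from $u(Q,p)\le\vec u(y,p)$. For the other claims, we may assume that (1) has an optimal design $Q$. Theorem 1, or Theorem 2 in the binary case, gives an orientation vector $y$ of $Q$ whose risk after thinning is at most $\epsilon/2$. This proves the lower bound.

The vector $y$ does not depend on the sample. By the Chernoff bound, it fails to serve more than $\epsilon N$ sampled scenarios with probability at most $e^{-\epsilon N/6}$. Otherwise, $Q$ and $y$ give a feasible solution of (2). $\square$

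The corollary can also be read as a guarantee for the shared problem at the true failure probability. If all edges fail with probability $p<1/14$, then
$$\mathrm{OPT}(p,\epsilon)\le\mathrm{OPT}_c(p,\epsilon)\le\mathrm{OPT}(\sqrt{14p},\epsilon).$$
Sharing continuous arc variables thus costs no more than designing for failure probability $\sqrt{14p}$.

## 4 Worst-case instances

### 4.1 Necessary amount of thinning

In this subsection, all edges have the same failure probability $p$, and $T=V$.

**Theorem 3.** *Let $0<\epsilon\le1/2$.*

1. *If $3p^2\le\epsilon$, there is a graph with $u(E,p)\le\epsilon$ in which every orientation vector satisfies*
$$1-\vec u(y,\rho p)\le\exp\Big(-\frac{\epsilon\rho}{6p}\Big)\qquad\forall\rho\in(0,1].$$
*In particular, $\vec u(y,\rho p)\le\epsilon$ requires $\rho\le9p$.*

2. *If $84p^3\le\epsilon$, there is a graph with $u(E,p)\le\epsilon$ in which every binary orientation vector satisfies*
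$$1-\vec u(y,\rho p)\le\exp\Big(-\frac{\epsilon\rho}{168p^2}\Big)\qquad\forall\rho\in(0,1].$$
*In particular, $\vec u(y,\rho p)\le\epsilon$ requires $\rho\le252p^2$.*

*Proof.* For the first statement, take $M=\lfloor\epsilon/(3p^2)\rfloor\ge\epsilon/(6p^2)$ triangles that share the root and are otherwise disjoint. A disconnection requires two failures in one triangle, so $u(E,p)\le3Mp^2\le\epsilon$.

Fix $y$. In each triangle, name the other two nodes $v,w$ so that $y_{wv}\le1/2$. If $\{r,v\}$ fails, the constraint for $W=\{v\}$ is violated. Thus $y$ serves a scenario only if $M$ specified edges all survive. This has probability $(1-\rho p)^M\le e^{-\rho pM}$.

For the second statement, take $M=\lfloor\epsilon/(84p^3)\rfloor\ge\epsilon/(168p^3)$ copies of $K_{3,3}$ that share only the root. Each copy is 3-edge-connected and has nine edges, so $u(E,p)\le M\binom93p^3\le\epsilon$.

A binary vector selects at most nine arcs in each copy. One of the five non-root nodes of the copy therefore has at most one selected entering arc. Each copy thus has an edge whose failure leaves a terminal unreachable, and we again obtain the bound $e^{-\rho pM}$.

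The conditions on $\rho$ follow from $-\ln(1-\epsilon)\le3\epsilon/2$. $\square$

Theorem 3 has three further consequences.

First, the integrality of shared arc variables cannot be relaxed without changing the problem. For small $p$ and $\rho=p/14$, the second instance is feasible with continuous variables by Theorem 1, but infeasible with binary variables.

Second, a few additional copies of the arc variables cannot replace thinning. In the first instance with $\rho=1$, any family of orientation vectors that together serve scenarios of total probability $1-\epsilon$ has at least $\frac12e^{\epsilon/(6p)}$ members.

Third, the last statement of Theorem 2 is tight up to constants for $\kappa=2$ and $\kappa=3$. A triangle has a nowhere-zero 2-flow. The graph $K_{3,3}$ has a nowhere-zero 3-flow, obtained by sending two units in one direction along a perfect matching and one unit back along every other edge.

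Table 1 summarizes the bounds.

| Shared variables | Designs | Sufficient | Necessary in the worst case |
|---|---|---|---|
| Continuous | All | $p^2/14$ | $O(p^2)$ |
| Binary | All | $(p/(160\ln(4n)))^6$ | $O(p^3)$ |
| Binary | $T=V$ | $(p/150)^6$ | $O(p^3)$ |
| Binary | $T=V$, with a nowhere-zero 3-flow | $(p/150)^3$ | $O(p^3)$ |
| Binary | $T=V$, Eulerian | $(p/150)^2$ | $O(p^2)$ |

Table 1: Thinned failure probability at which one orientation vector matches the risk of a design, for independent failures with probability $p$ and risk at most $1/2$.

### 4.2 Role of the assumptions

**Unequal probabilities.** The quantity $p_{\min}$ in Theorem 1 cannot be replaced by the average failure probability. For $\ell\ge3$, take terminals $r,v_1,\dots,v_\ell$ and one more node $w$. Let the edges $\{r,v_i\}$ fail with probability $1/2$, and the edges $\{w,v_i\}$ with probability $p_{\min}=2^{-\ell}$. The risk of this design is at most $(\ell+1)p_{\min}$.

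If $y_{wv_i}<1$ for some $i$, the failure of $\{r,v_i\}$ violates the constraint for $\{v_i\}$. Otherwise, $y_{v_iw}=0$ for all $i$, and the failure of $\{r,v_1\}$ violates the constraint for $\{w,v_1\}$. Hence $\vec u(y,\rho p)\ge\rho/2$ for every $y$. Matching the risk of the design requires $\rho\le2(\ell+1)p_{\min}$, although the average failure probability exceeds $1/4$.

**Dependent failures.** Without independence, no thinning factor that depends only on $p$ is sufficient. Take $M$ triangles sharing the root, and let $p\le1/3$. Independently in each triangle, let each edge be the only failed edge with probability $p$, and let no edge fail otherwise. This design is never disconnected.

Now retain each failure independently with probability $\rho$. As in the proof of Theorem 3, any orientation vector serves the resulting scenario with probability at most $(1-\rho p)^M$, which tends to zero as $M$ grows.

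## 5 Conclusion

We studied the use of one copy of the arc variables for all scenarios of the chance-constrained Steiner tree problem. For independent failures and risk tolerance at most $1/2$, thinning the failures turns this restriction into a valid relaxation. For continuous variables and a common failure probability $p$, the right thinned probability is of order $p^2$, regardless of the size of the network. For binary variables, a polynomial reduction in $p$ suffices, up to a polylogarithmic factor in $n$.

We have not determined the best binary exponent, which lies between 3 and 6, or whether the logarithmic factor is needed. Our lower bounds use at least three terminals, so two-terminal designs may need less thinning. The constants in the binary guarantee are large, and we have not tested formulation (2) computationally.
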